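# Set Size Certifies Coverage: Minimax Label-Free Conformal Prediction under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard pseudo-calibration on unlabeled target inputs fixes the expected size of a prediction set, but not its coverage. We ask whether sets can be designed so that their size implies their coverage, and which size is then needed. Under bounded label-conditional shift, the answer is $S^\star$, the worst-case size of an oracle that knows the target distribution. With $K$ classes and $n$ unlabeled target inputs, a scalar recursion has finite-sample coverage at least $1-\alpha$ and expected size $S^\star+O(\sqrt{KS^\star/(n+1)})$, for every source distribution and in every dimension. For fixed $\alpha\le 1/4$, this rate is optimal even among procedures that see the target labels. Procedures without target inputs can lose a factor of order $\sqrt K$. Finally, there is a source on which no thresholding of a fixed score approaches $S^\star$.

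## I. Introduction

Conformal prediction (CP) turns a classifier into prediction sets with finite-sample marginal coverage when calibration and test data are exchangeable [1]. A shift between the source and target domains breaks this guarantee. Reweighting restores it under covariate shift with a known density ratio [2]. Robust methods instead build one predictor that covers every distribution in a prescribed class [3]–[5], without looking at the target.

Several methods use unlabeled target inputs. The recalibrations in [6], [7] are supported by experiments or by a special model, and [8] bounds the coverage gap through optimal transport. The guarantee in [9] assumes that an observable surrogate controls the shift of the true scores. Closest to our work, Siahkali, Verma, and Gupta [10] calibrate on pseudo-labeled target inputs under label-conditional Wasserstein shift. Their coverage bound falls short of $1-\alpha$ by a source loss and a shift term, and their source-tuned variant does not ensure nominal coverage. They also prove that, for continuous scores, hard pseudo-calibrated sets have the same expected size under every shift, although their coverage can collapse.

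That last result suggests a question. Expected size can be measured and controlled without labels. *Can the sets be designed so that reaching a prescribed size on the target forces nominal coverage, and how small can that size be?* It cannot be below the size required on the hardest target by an oracle that knows the target distribution. We show that nothing more is needed.

This does not conflict with known impossibility results. If target labels are unrestricted, label-free coverage requires worst-case size $(1-\alpha)K$ [9], but the oracle needs the same size when the labels are uniform. The separation in [11] concerns class-conditional coverage and the size on an individual target. We study marginal coverage and worst-case size. Our tools come from the Lagrangian form of optimal prediction sets [12], size calibration on unlabeled data [13], and minimax duality for adversarial classification [14], [15]. The algorithm is a multiplicative version of adaptive conformal inference [16] with a label-free error signal, followed by online-to-batch averaging. Combining scalarized guarantees in this way follows Blackwell [17]; see [18] for a conformal application with label feedback.

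We make three contributions. First, we give a procedure with nominal finite-sample target coverage from labeled source samples and unlabeled target inputs. Second, we show that a suitable instance attains the worst-case oracle size at a dimension-free rate, and we prove a matching lower bound that also holds with target labels. Finally, we show that no scheme of pseudo-labels for a fixed score can achieve this in general. To our knowledge, no earlier label-free method combines nominal coverage with minimax size under this shift model.

## II. Background and Problem Formulation

*a) Prediction sets:* Inputs lie in $\mathbb R^d$, labels lie in $[K]=\{1,\dots,K\}$, and $\alpha\in(0,1)$. A *rule* is a Borel map $c:\mathbb R^d\to[0,1]^K$, where $c(x)_y$ is the probability of including label $y$ at $x$. Write $|c(x)|=\sum_y c(x)_y$. The expected set size (ESS) and miscoverage under a law $Q$ are
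$$\mathrm{ESS}_Q(c)=\mathbb E_Q|c(X)|,\qquad \mathrm{Mis}_Q(c)=\mathbb E_Q[1-c(X)_Y].$$
For a price $\lambda>0$ of miscoverage, define
$$\ell_\lambda(c;x,y)=|c(x)|+\lambda\big(1-c(x)_y\big),\qquad L_\lambda(c,Q)=\mathbb E_Q\,\ell_\lambda(c;X,Y).$$

*b) Distribution shift measure:* Let $W_\infty(\mu,\nu)$ be the smallest essential supremum of $\|X-X'\|_2$ over couplings of $\mu$ and $\nu$. Fix any source law $P$ on $\mathbb R^d\times[K]$ and a known radius $\rho>0$.

**Assumption 1.** The target law belongs to
$$\mathcal Q=\{Q:\ Q_Y=P_Y,\ \ W_\infty(P_{X|y},Q_{X|y})\le\rho\ \text{ whenever } P_Y(y)>0\}.$$

Equivalently, $Q$ is the law of $(X+\Delta,Y)$, where $(X,Y)\sim P$ and $\Delta$ is any random displacement with $\|\Delta\|_2\le\rho$. This is the closed version of [10, Assumption 2]. The targets in our lower bounds also satisfy the strict version.

*c) Problem considered:* A procedure receives $n\ge0$ i.i.d. target observations and predicts at an independent test input. It is *valid* if its marginal coverage is at least $1-\alpha$ for every $Q\in\mathcal Q$. Its ESS is averaged over the data and its own randomness.

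Let $S_n^{\rm unl}$ be the infimum of the worst-case ESS over valid procedures that know $(P,\rho)$ and see only target inputs. Define $S_n^{\rm lab}$ likewise for procedures that also see the $n$ labels. The oracle benchmark is
$$S^\star=\sup_{Q\in\mathcal Q}\ \inf\{\mathrm{ESS}_Q(c):\mathrm{Mis}_Q(c)\le\alpha\}.$$
Under a fixed $Q$, averaging a procedure's inclusion probabilities over its calibration data gives a rule with the same coverage and ESS. We call it the *averaged rule*. Hence
$$1-\alpha\le S^\star\le S_n^{\rm lab}\le S_n^{\rm unl}.\tag{1}$$

## III. Analytical Results

We first construct the procedure and then establish its optimality. The proofs are given in the Appendix.

### A. Certifying Coverage by Set Size

A *certified family* consists of rules $c_\lambda$ and functions $h_\lambda$, jointly Borel in $\lambda>0$ and their arguments, such that
$$\ell_\lambda(c_\lambda;x',y)\le h_\lambda(x,y)\qquad\text{whenever }\|x'-x\|_2\le\rho.\tag{2}$$
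The rules need not be nested. Define
$$V(\lambda)=\mathbb E_P\,h_\lambda(X,Y),\qquad B=\sup_{\lambda>0}\{V(\lambda)-\alpha\lambda\}\ge0.$$
We call $B$ the *budget* of the family.

For example, suppose that the negative-margin score $s$ is $L_\gamma$-Lipschitz in $x$, as in [10]. Then the sets $\{y:s(x,y)\le q_\lambda\}$ are certified by
$$h_\lambda(x,y)=\#\{k:s(x,k)\le q_\lambda+L_\gamma\rho\}+\lambda\,\mathbf 1\{s(x,y)>q_\lambda-L_\gamma\rho\}.$$
Tighter certificates exploit the fact that a displacement which enlarges the set may differ from one which removes the true label.

**Lemma 1.** *For every certified family, $Q\in\mathcal Q$, and $\lambda>0$,*
$$\mathrm{Mis}_Q(c_\lambda)\le\frac{V(\lambda)-\mathrm{ESS}_Q(c_\lambda)}{\lambda}\le\alpha+\frac{B-\mathrm{ESS}_Q(c_\lambda)}{\lambda}.\tag{3}$$

Thus any member of the family whose target ESS reaches $B$ has nominal coverage. The middle term in (3) involves no target labels, so it can serve as an error signal.

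We normalize each family as follows. Where $|c_\lambda(x)|>\lambda$, replace $c_\lambda(x)$ by $0$, which lowers $\ell_\lambda$. Then replace $h_\lambda$ by $\min\{h_\lambda,2\lambda\}$. For $\lambda\ge K/\alpha$, use the full label set and $h_\lambda=K$. These changes preserve (2) and do not increase $B$. Afterwards,
$$|c_\lambda|\le\lambda,\qquad 0\le h_\lambda\le2\lambda,\qquad V(\lambda)\le B+K.\tag{4}$$

---

**Algorithm 1: Size-Certified Calibration (SCC)**

**Require:** A normalized certified family fixed in advance, target inputs $X_1,\dots,X_n$, $n$ independent batches of $b$ labeled source samples, and a step size $\eta\in(0,1/4]$.

1. Set $\lambda_1=2K/\alpha$.
2. For $t=1,\dots,n$, let $z_t=|c_{\lambda_t}(X_t)|$ and let $v_t$ be the mean of $h_{\lambda_t}$ on batch $t$. Set
$$e_t=\frac{v_t-z_t}{\lambda_t},\qquad\lambda_{t+1}=\lambda_t\exp\{\eta(e_t-\alpha)\}.$$
3. Draw $T$ uniformly from $\{1,\dots,n+1\}$ and return $c_{\lambda_T}$.

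---

When $P$ is known, we take $v_t=V(\lambda_t)$ and write $b=\infty$.

**Theorem 1.** *Under Assumption 1, for all $n\ge0$ and $1\le b\le\infty$, SCC has marginal target coverage at least $1-\alpha$, and*
$$\mathrm{ESS}\le B+8\eta B+\frac{4\eta(B+K)}{b}+\frac{4K}{\alpha\eta(n+1)}.\tag{5}$$

The coverage statement has no loss term, shift term, or sampling term. With $\eta=1/(4\sqrt{n+1})$, the size bound tends to $B$ even for $b=1$. The family may be trained on independent data, by conditioning on those data.

### B. Minimax Set Size

It remains to find the smallest budget.

**Theorem 2.** *For every source $P$, dimension $d$, and radius $\rho$:*

*(i) The infimum of the budgets of certified families is $S^\star$.*

*(ii) For every $n\ge0$,*
$$S^\star\le S_n^{\rm lab}\le S_n^{\rm unl}\le S^\star+13\sqrt{\frac{KS^\star}{\alpha(n+1)}}.\tag{6}$$

Part (i) answers the question in the Introduction. Part (ii) says that, for worst-case size, unlabeled inputs are asymptotically as useful as the entire target law. No smoothness, margin, or identifiability condition is required. The families that approach $S^\star$ depend on $P$, and we do not claim that they can be computed efficiently.

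The proof of (6) applies to every convex, weakly compact class of targets. This includes the class defined by $\mathbb E\|\Delta\|_2\le\rho$, which allows the unbounded noise used in the experiments of [10]. Convexity cannot be dropped. For the $K$ point masses at $(0,1),\dots,(0,K)$, the oracle size is $1-\alpha$, whereas a label-free procedure needs $(1-\alpha)K$.

**Theorem 3.** *Let $\alpha\le1/4$, $n\ge0$, and $1\le\sigma\le\alpha K/3$. There is a finitely supported source, in a suitable dimension, with $\sigma\le S^\star\le\sigma+1$ and*
$$S_n^{\rm lab}\ge S^\star+\frac1{432}\sqrt{\frac{\alpha K\sigma}{n+1}}.\tag{7}$$

For fixed $\alpha$, the excess in (6) is therefore sharp jointly in $K$, $S^\star$, and $n$ over this range, even if target labels are supplied.

The case $n=0$ measures the value of the inputs themselves. With $\sigma=1$, there is a source on which every valid source-only method has worst-case ESS of order at least $\sqrt K$, while $S_n^{\rm unl}\to S^\star\le2$. By (6), the order $\sqrt K$ of this ratio is the largest possible.

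### C. Limits of Pseudo-Calibration

Call a procedure *score-based* if it returns $\{y:s(x,y)\le\hat q\}$ for a possibly random score $s$ chosen without information about the target. The threshold $\hat q$ may be randomized and may depend on the test input, on labeled target data, or on $Q$ itself. This class contains the hard, inflated, and source-tuned pseudo-calibration of [10], as well as its labeled-target baseline.

**Theorem 4.** *For every $\alpha\le1/4$, there is a source on $\mathbb R^2$ with five labels such that every valid score-based procedure has worst-case ESS at least $S^\star+\alpha/21$, for every $n$.*

On this source and for large $n$, SCC without target labels has strictly smaller worst-case size than labeled target calibration with any fixed score. The reason is that two hardest targets require opposite label rankings at the same input. SCC can change the ranking as $\lambda$ changes.

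## IV. Numerical Example

We evaluate the construction of Appendix D exactly, with $\alpha=0.2$ and $K=1000$ labels in $20$ blocks of $50$. Mass $0.78$ has an unambiguous label. Mass $0.02$ is confined to regions that identify its block. The remaining mass $0.2$ can move either to those regions or to a common point that reveals nothing.

Let $p\in[0.02,0.22]$ be the target mass in the block regions. Consider the rule that covers the unambiguous mass and, in each block region, returns the block with probability $a$. Its ESS is $0.78+50ap$ and its coverage is $0.78+ap$. Adjusting $a$ until the ESS equals $S^\star=1.78$ gives coverage $0.8$ on every target, and this adjustment requires only $Q_X$.

A source-only procedure cannot adapt to $p$. By (11) at $p=0.02$ and $p=0.22$, its excess size is at least
$$\min_{g\in[0,1]}\max\{19g,\ 9.8-10.78g\}>6.25.$$
Its worst-case ESS therefore exceeds $8.03$.

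## V. Conclusion

Under bounded label-conditional shift, prediction sets can be designed so that their observable size certifies their coverage. The required size is the worst-case oracle size, and unlabeled inputs attain it at a rate that labels cannot uniformly improve. Thresholding a fixed score does not always attain it. Unlike the procedures in [10], SCC needs the radius $\rho$. Its optimality concerns the worst case, so labels may still give smaller sets on an individual target. The sharp dependence on $\alpha$ and the efficient learning of low-budget families remain open.

## Appendix

Throughout, $N=n+1$.

### A. Proof of Lemma 1

Write $Q$ as the law of $(X+\Delta,Y)$ and take expectations in (2). This gives $L_\lambda(c_\lambda,Q)\le V(\lambda)\le B+\alpha\lambda$, which is (3). ∎

### B. Proof of Theorem 1

For the analysis, run one additional step with fresh data to define $\lambda_{N+1}$. For now, allow any $\lambda_1>0$. By (4), $e_t\in[-1,2]$, so all quantities below are integrable. Since $T$ is uniform and the test point is independent, the procedure has
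$$\mathrm{ESS}=\frac1N\sum_{t=1}^N\mathbb E z_t,\qquad \mathrm{Mis}=\frac1N\sum_{t=1}^N\mathbb E\,\mathrm{Mis}_Q(c_{\lambda_t}).$$

*Coverage.* Given the data before step $t$, the mean of $e_t$ is the middle term of (3) at $\lambda_t$. Since $\eta(e_t-\alpha)=\log(\lambda_{t+1}/\lambda_t)$,
$$\mathrm{Mis}\le\frac1N\sum_{t=1}^N\mathbb E e_t=\alpha+\frac1{\eta N}\,\mathbb E\log\frac{\lambda_{N+1}}{\lambda_1}.\tag{8}$$
Take $\lambda_1=2K/\alpha$. If $\lambda_t\ge K/\alpha$, then $v_t=z_t=K$ and $\lambda_{t+1}<\lambda_t$. Otherwise $\lambda_{t+1}\le \exp(1/2)K/\alpha<\lambda_1$. Thus $\lambda_{N+1}\le\lambda_1$ on every sample path, and (8) gives $\mathrm{Mis}\le\alpha$.

*Size.* Condition on the earlier data and on $X_t$. Put
$$a=V(\lambda_t)-\alpha\lambda_t\le B,\qquad W=v_t-\alpha\lambda_t-z_t.$$
Then $W$ has mean $a-z_t$. By (4), $|a-z_t|\le2\lambda_t$ and
$$\operatorname{Var}(W)\le\frac{\mathbb E_Ph_{\lambda_t}^2}{b}\le\frac{2\lambda_t(B+K)}{b}.$$
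We have $\lambda_{t+1}=\lambda_t\exp(\eta W/\lambda_t)$ with $\eta W/\lambda_t\le1/2$. Using $\exp(x)\le1+x+x^2$ for $x\le1$, the conditional mean of $\lambda_{t+1}-\lambda_t$ is at most
$$\eta\big[(a-z_t)+2\eta|a-z_t|+2\eta(B+K)/b\big].$$
The map $x\mapsto x+2\eta|x|$ is increasing, so we may replace $a$ by $B$. Using $|B-z_t|\le B+z_t$ and summing over $t$ gives
$$\mathbb E\lambda_{N+1}-\lambda_1\le\eta N\big[(1+2\eta)B-(1-2\eta)\,\mathrm{ESS}+2\eta(B+K)/b\big].\tag{9}$$
Since $\lambda_{N+1}>0$ and $1-2\eta\ge1/2$,
$$\mathrm{ESS}\le B+8\eta B+\frac{4\eta(B+K)}b+\frac{2\lambda_1}{\eta N}.\tag{10}$$
Setting $\lambda_1=2K/\alpha$ proves (5). ∎

### C. Proof of Theorem 2

*Part (i).* By (1) and Theorem 1 with $n\to\infty$, every budget is at least $S^\star$.

For the converse we use the following case of Sion's theorem [19]. Let $\mathcal A$ and $\mathcal C$ be convex subsets of topological vector spaces, with $\mathcal A$ compact. If $F:\mathcal C\times\mathcal A\to\mathbb R$ is affine and continuous in each argument, then $\inf_{\mathcal C}\sup_{\mathcal A}F=\sup_{\mathcal A}\inf_{\mathcal C}F$.

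The laws of $(X,Y,\Delta)$ with $(X,Y)\sim P$ and $\|\Delta\|_2\le\rho$ form a convex, tight, weakly closed set. Its image $\mathcal Q$ under $(x,y,v)\mapsto(x+v,y)$ is therefore convex and weakly compact. Let $\mathcal C$ be the continuous rules with the uniform norm. The function $L_\lambda$ is affine and continuous in each argument on $\mathcal C\times\mathcal Q$. Continuous rules are dense among all rules in $L^1(Q_X)$, so the definition of $S^\star$ gives
$$\inf_{c\in\mathcal C}L_\lambda(c,Q)\le S^\star+\alpha\lambda\qquad\text{for every }Q\in\mathcal Q.$$
Hence, for all $\lambda,\epsilon>0$, some continuous rule $c$ satisfies
$$\sup_{Q\in\mathcal Q}L_\lambda(c,Q)\le S^\star+\alpha\lambda+\epsilon.$$

Let $(\Delta_j)$ be a dense sequence in the closed ball of radius $\rho$, and set $h(x,y)=\sup_j\ell_\lambda(c;x+\Delta_j,y)$. This function is Borel and satisfies (2) by continuity. Moving each $(X,Y)$ by the first maximizer among $\Delta_1,\dots,\Delta_m$ produces a law in $\mathcal Q$. Monotone convergence as $m\to\infty$ therefore gives $\mathbb E_Ph\le S^\star+\alpha\lambda+\epsilon$.

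Construct such a pair at each price $j\epsilon$, $j\ge1$, and use it for all $\lambda\in((j-1)\epsilon,j\epsilon]$. Since $\ell_\lambda$ is nondecreasing in $\lambda$, this is a certified family. Its budget is at most $S^\star+2\epsilon$.

*Part (ii).* Take a normalized family with budget $B$, let $b=\infty$, and put $D=K/(\alpha N)$.

If $B\ge8D$, use $\eta=\sqrt{D/(2B)}\le1/4$. Theorem 1 gives validity and $\mathrm{ESS}\le B+8\sqrt{2BD}$.

If $B<8D$, use $\eta=1/4$ and start instead from $\lambda_1=N\sqrt{BD}/2$. By (10), $\mathrm{ESS}\le3B+4\sqrt{BD}$. By (8), (9), and $\log x\le x-1$,
$$\mathrm{Mis}\le\alpha+\xi,\qquad\xi=\frac{3B}{2\lambda_1}.$$
Replace the output by the full set with probability $\xi/(\alpha+\xi)$. This restores validity and adds at most $K\xi/\alpha=3\sqrt{BD}$ to the size. The total is at most $B+(2\sqrt8+7)\sqrt{BD}$.

In both cases the ESS is at most $B+13\sqrt{BD}$. Let $B$ tend to $S^\star$ and use (1).

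For a general convex, weakly compact class, the same minimax argument gives the rules $c_\lambda$. Define $V(\lambda)=\sup_QL_\lambda(c_\lambda,Q)$ and normalize $V$ as we normalized $h$. The analysis for $b=\infty$ is then unchanged. ∎

### D. Proof of Theorem 3

*Construction.* By scaling, assume $\rho=4/3$. We will choose integers $J,k\ge2$ with $Jk\le K$ and $\delta:=\sigma/k\le\alpha$. Let $u_1,\dots,u_J$ be orthonormal, and let $I_1,\dots,I_J$ be disjoint blocks of $k$ labels. The source has mass $\alpha/J$ at $u_j$ and mass $\delta/J$ at $3u_j$, both with label uniform on $I_j$. The remaining mass $w=1-\alpha-\delta$ has label $1$ and lies at a remote point.

Let $O_j$ be the closed ball of radius $\rho$ around $3u_j$. These balls are disjoint. Only labels in $I_j$ can reach $O_j$, because $\|3u_j-u_i\|_2=\sqrt{10}>2\rho$ for $i\ne j$. Every target gives their union some mass $p\ge\delta$. Return $I_j$ with probability $\delta/p$ on $O_j$, return $\{1\}$ within distance $\rho$ of the remote point, and return nothing elsewhere. This rule has coverage $1-\alpha$ and size $w+\sigma$. Hence $S^\star\le w+\sigma$.

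For $p\in[\delta,\delta+\alpha]$, define $Q_p$ as follows. It has mass $p/J$ at $2u_j$ with label uniform on $I_j$. It has mass $q=\alpha+\delta-p$ at the origin with label uniform on $\bigcup_jI_j$. The remote mass is unchanged. No displacement longer than $1$ is needed, so $Q_p\in\mathcal Q$.

Given a rule, let $a_0,a_1,a_2$ be its conditional coverages on the remote point, the points $2u_j$, and the origin. These do not depend on $p$. Under $Q_p$, its coverage is $wa_0+pa_1+qa_2$, and its size is at least $wa_0+kpa_1+Jkqa_2$. Suppose its coverage is at least $w+\delta=1-\alpha$. Subtracting $\lambda$ times the coverage surplus shows that, for $1\le\lambda\le Jk$,
$$\mathrm{ESS}_{Q_p}\ge w+\sigma+(k-\lambda)(pa_1-\delta).$$
Taking $\lambda=k$ gives $S^\star=w+\sigma\in[\sigma,\sigma+1]$.

Now consider a valid labeled procedure with worst-case ESS $S^\star+\epsilon$. Its value of $1-a_1$ is a $[0,1]$-valued function of the sample. Let $g(p)$ be the mean of this function under $Q_p^n$, and put $G(p)=pg(p)$. Applying the last display to the averaged rule with $\lambda=1$ and $\lambda=Jk$ gives
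$$\epsilon\ge(k-1)\big(p-\delta-G(p)\big),\qquad\epsilon\ge(J-1)k\big(G(p)-p+\delta\big).\tag{11}$$
Put $R=\sqrt{\alpha K\sigma/N}$.

*Case $R\ge4\sigma$.* Choose $J=\lfloor R/(2\sigma)\rfloor$, $k=\lfloor K/J\rfloor$, and $\theta=\alpha/N$. Then $J\ge\max\{2,R/(4\sigma)\}$ and $J^2\le\alpha K/(4\sigma N)$. Since $k\ge K/(2J)$, we obtain $k\theta\ge2J\sigma$. In particular, $k\ge2$ and $\delta\le\theta/4\le\alpha$.

If $g(\delta)\ge1/4$, the second inequality in (11) gives $\epsilon\ge(J-1)\sigma/4\ge J\sigma/8$. Otherwise $g(\delta+\theta)\le1/2$, because the total variation distance between $Q_\delta^n$ and $Q_{\delta+\theta}^n$ is at most $n\theta\le1/4$. The first inequality in (11) then gives
$$\epsilon\ge(k-1)(\theta-\delta)/2\ge k\theta/8\ge J\sigma/4.$$
In either case, $\epsilon\ge R/32$.

*Case $R<4\sigma$.* Choose $J=2$ and $k=\lfloor K/2\rfloor$. The hypotheses imply $K\ge12$, so $k\ge K/3\ge2$ and $\delta\le\alpha$. Set
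$$\theta=\tfrac16\min\{\delta,\sqrt{\alpha\delta/N}\},\qquad p_0=\delta,\qquad p_1=\delta+\theta,\qquad p_2=p_1^2/p_0\le\delta+3\theta.$$
The masses $q_i=\alpha+\delta-p_i$ satisfy $q_0=\alpha$, $q_2\ge\alpha/2$, and $q_1^2-q_0q_2=\theta^2(1+\alpha/\delta)$. Therefore
$$\frac{q_1^2}{q_0q_2}\le1+\frac{4\theta^2}{\alpha\delta}\le1+\frac1{9N}.$$
Together with $p_1^2=p_0p_2$, this gives $Q_{p_1}^n(\omega)^2\le2\,Q_{p_0}^n(\omega)\,Q_{p_2}^n(\omega)$ for every labeled sample $\omega$. By Cauchy–Schwarz, $g(p_1)^2\le2g(p_0)g(p_2)$, and hence
$$G(p_1)^2\le2\,G(p_0)\,G(p_2).$$

Suppose $\epsilon\le(k-1)\theta/9$. Then (11) gives $G(p_1)\ge8\theta/9$, $G(p_0)\le\theta/9$, and $G(p_2)\le28\theta/9$. These contradict the last display, since $64>56$. Thus
$$\epsilon\ge\frac{k\theta}{18}\ge\frac1{108}\min\Big\{\sigma,\frac R{\sqrt3}\Big\}\ge\frac R{432}.\qquad∎$$

### E. Proof of Theorem 4

*Construction.* Take $\rho=4/3$ and name the labels $0,\dots,4$. Let $u_1,\dots,u_4$ be the four signed coordinate vectors of $\mathbb R^2$. We measure mass in units of $\kappa=2\alpha/21$.

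An *arm* $i$ with center $x$ consists of an inner atom at $x+u_i$ with label $i$ and an outer atom at $x+3u_i$ with label $0$. Each atom has $3$ units. The source has three widely separated parts:

- Star I has center $x_0$, arms $1,2$, and one unit with label $0$ at $x_0$.
- Star II has center $x_1$ and arms $1,2,3,4$.
- A remote atom with label $0$ has the remaining probability $w=1-37\kappa>0$.

The *outer ball* of an arm is the closed ball of radius $\rho$ around its outer atom. The outer balls are disjoint, and each can be reached only by the two atoms of its own arm.

*Upper bound on $S^\star$.* We specify rules near each part and sum the largest loss $\ell_\lambda$ that each atom can incur, weighted by its mass. Near the remote atom, return $\{0\}$, at cost $w$. The costs below are in units of $\kappa$.

For Star I, returning $\{0\}$ costs $13+6\lambda$. Returning $\{0,i\}$ on outer ball $i$ and $\{1,2\}$ elsewhere costs $26+\lambda$. Use the cheaper of these two rules.

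For Star II, use the following rules.

- If $\lambda\le2$, return nothing. The cost is $24\lambda$.
- If $2<\lambda<4$, include label $0$ on outer ball $i$, and include label $i$ there with probability $1/(\lambda-1)$. Return nothing elsewhere. Each inner atom has loss $\lambda$ wherever it moves, so the cost is $12\lambda+12\lambda/(\lambda-1)$.
- If $\lambda\ge4$, use probability $1/3$ in place of $1/(\lambda-1)$, and return $\{1,2,3,4\}$ outside the outer balls. The inner and outer losses are at most $4/3+2\lambda/3$ and $4/3$, so the cost is at most $32+8\lambda$.

The total for both stars is at most $52+21\lambda/2$. For $\lambda\le2$ this follows from the bound $13+30\lambda$, and for $\lambda\ge4$ from the bound $58+9\lambda$. Between these values, the total is
$$\min\{13+6\lambda,\ 26+\lambda\}+12\lambda+\frac{12\lambda}{\lambda-1}.$$
This function is convex on each of $[2,13/5]$ and $[13/5,4]$, and it equals $52+21\lambda/2$ at $\lambda=2$, $13/5$, and $4$. Since $21\kappa/2=\alpha$, we have a certified family with budget at most $w+52\kappa$; off the source atoms, take $h_\lambda=K+\lambda$. By Theorem 2(i),
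$$S^\star\le w+52\kappa.\tag{12}$$

*Lower bound for scores.* For a finitely supported target,
$$L_\lambda(c,Q)=\sum_{x,y}\big[Q_X(x)\,c(x)_y+\lambda Q(x,y)\,(1-c(x)_y)\big].$$
Each summand is at least $\min\{Q_X(x),\lambda Q(x,y)\}$. Write $r_y=c(x_0)_y$.

Let $Q^{(1)}$ move both atoms of every arm to their midpoint and leave everything else fixed. At $\lambda=2$, the minima sum to $12$ units at each of the six midpoints and to $1$ unit at $x_0$. Keeping the excess of labels $0$ and $1$ at $x_0$ gives
$$L_2(c,Q^{(1)})\ge w+\kappa\,[\,73+(1-r_0)+r_1\,].$$

Let $Q^{(2)}$ move each outer atom, together with one unit of its inner atom, to the midpoint of the arm. The other two inner units move to the center of the star, and everything else stays fixed. At $\lambda=4$, the minima sum to $8$ units at each midpoint and to $32$ at $x_1$. At $x_0$ the label masses are $(1,2,2)$, and the minima sum to $4+5+5=14$. Hence
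$$L_4(c,Q^{(2)})\ge w+\kappa\,[\,94+r_0+3(1-r_1)\,].$$

For a valid score-based procedure, let $\pi=\Pr\{s(x_0,1)\le s(x_0,0)\}$. On this event, every threshold set at $x_0$ omits $0$ or includes $1$. On its complement, every threshold set includes $0$ or omits $1$. The averaged rule under $Q^{(1)}$ therefore has $(1-r_0)+r_1\ge\pi$, and the averaged rule under $Q^{(2)}$ has $r_0+(1-r_1)\ge1-\pi$.

Validity gives $\mathrm{ESS}\ge L_\lambda-\alpha\lambda$, where $2\alpha=21\kappa$ and $4\alpha=42\kappa$. The sizes under the two targets are thus at least $w+(52+\pi)\kappa$ and $w+(53-\pi)\kappa$. By (12), the larger of these is at least $S^\star+\kappa/2=S^\star+\alpha/21$. ∎
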